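# A Short Convergence Proof for a Non-monotone Trust Region Method for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem of Wu and Zhou for their non-monotone trust region algorithm. Under their smoothness, boundedness and rank assumptions, the Kuhn-Tucker residual has lower limit zero along every infinite run. Their algorithm presupposes that its sub-problems are consistent. We also prove the theorem for composite steps, which always exist, provided the least-squares multiplier is given its usual sign.

**Keywords:** Non-monotone Technique; Trust Region; Equality Constraints; Penalty Parameter; Global Convergence

## 1. Introduction

The problem studied here is

$$\min_{x\in R^n} f(x)\quad \text{s.t.}\quad h(x)=0, \tag{1}$$

with smooth functions $f:R^n\to R$ and $h:R^n\to R^m$, $m\le n$.

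Monotone trust region methods for (1) with an augmented Lagrangian merit function were analyzed by Powell and Yuan [1], El-Alem [2], and Dennis, El-Alem and Maciel [3]. The non-monotone acceptance test of Grippo, Lampariello and Lucidi [4] was later brought into such methods, for example in [5,6].

Wu and Zhou [7] use a relaxed form of that test, taken from unconstrained optimization [8]. Their main result, Theorem 3 of [7], says that the Kuhn-Tucker residual has lower limit zero. Its proof passes through two auxiliary theorems and seven lemmas, six of which are referred wholly or partly to [2,3,5,6]. It also treats the radius left for the tangential step as at least half of the full radius, which their sub-problem does not guarantee.

We prove that theorem from Taylor's formula, with no imported lemma. Two observations make the proof short.

* After an accepted step, the constraint violation is at most a constant times the *square* of the radius. Looking back to the last iteration with this property bounds the radius from below. This replaces the minimum radius that [3] imposes after accepted steps.
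* Once the predicted reduction is bounded away from zero, taking upper limits in the acceptance test gives a contradiction.

As a result, we do not have to prove first that the constraint violation tends to zero or that the merit values converge. The latter fact is used in [7], and also in the simplified line search analysis of the max rule in [9]. A recent alternative, for direct search, constructs a Lyapunov function [10], which we do not need either. Of the multiplier, the main proof uses only boundedness.

Several ingredients are classical. The plan of assuming a positive residual and then bounding the penalty parameter and the radius is that of [1,2,3]. Bounds on the product of these two quantities occur in [2,3]. The upper limit argument is elementary, and we claim no priority for it.

Section 2 states the algorithm. Section 3 proves the main theorem (Lemmas 1–4 and Theorem 1) and then two complements, on composite steps and on feasibility. Section 4 concludes.

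## 2. Algorithm

Norms are Euclidean, and a subscript $k$ on $f,g,h,A,P,\lambda,\chi$ means evaluation at $x_k$. Let $g=\nabla f$, let $A=\nabla h\in R^{n\times m}$ have full column rank, and put

$$P=I-A(A^TA)^{-1}A^T, \tag{2}$$

$$\chi=\|h\|+\|Pg\|. \tag{3}$$

The Kuhn-Tucker points of (1) are the zeros of the residual $\chi$. Given a symmetric matrix $B_k$ and a radius $\Delta_k>0$, the trial step $d_k$ solves

$$\min_d\ Q_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad h_k+A_k^Td=0,\quad \|d\|\le\Delta_k. \tag{4}$$

The merit function and the multiplier of [7] are

$$\Phi(x,\sigma)=f(x)+\lambda(x)^Th(x)+\sigma\|h(x)\|^2, \tag{5}$$

$$\lambda=(A^TA)^{-1}A^Tg. \tag{6}$$

With $\Phi_k=\Phi(x_k,\sigma_k)$, the reference value is

$$\bar R_k=\eta_k\max_{0\le j\le m(k)}\Phi_{k-j}+(1-\eta_k)\Phi_k, \tag{7}$$

where $0\le\eta_k\le1$ and $0\le m(k)\le\min\{k,N\}$. These ranges include all choices allowed in [7].

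Write $\ell_k=h_k+A_k^Td_k$, $\lambda_k^+=\lambda(x_k+d_k)$, $V_k=\|h_k\|^2-\|\ell_k\|^2$ and

$$\begin{aligned}q_k&=(g_k+A_k\lambda_k)^Td_k+\tfrac12d_k^TB_kd_k+(\lambda_k^+-\lambda_k)^T\ell_k\\&=Q_k(d_k)+(\lambda_k^+)^T\ell_k-\lambda_k^Th_k.\end{aligned} \tag{8}$$

The predicted reduction, the actual reduction and their ratio are

$$Pred_k=\sigma_kV_k-q_k,\qquad Ared_k=\bar R_k-\Phi(x_k+d_k,\sigma_k),\qquad \rho_k=\frac{Ared_k}{Pred_k}. \tag{9}$$

**Algorithm 1** (Wu and Zhou [7])

**Step 1** Choose $x_0$, $B_0$, positive numbers $\Delta_0,\sigma_{-1},\eta$, a positive integer $N$, a tolerance $\varepsilon\ge0$, and constants $0<\mu_1\le\mu_2<1$, $0<\gamma_1\le\gamma_2<1$. Let $k=0$.

**Step 2** Stop if $\chi_k\le\varepsilon$.

**Step 3** Obtain $d_k$ from (4). If $q_k\le\sigma_{k-1}V_k/2$, let $\sigma_k=\sigma_{k-1}$. Otherwise let $\sigma_k=\eta+2q_k/V_k$.

**Step 4** If $\rho_k\ge\mu_1$, accept the step: $x_{k+1}=x_k+d_k$. Otherwise reject it: $x_{k+1}=x_k$.

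**Step 5** Choose

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\infty),&\rho_k\ge\mu_2,\\ [\gamma_2\Delta_k,\Delta_k),&\mu_1\le\rho_k\le\mu_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k),&\rho_k<\mu_1.\end{cases} \tag{10}$$

**Step 6** Choose $B_{k+1}$, increase $k$ by one and go to Step 2.

When $\rho_k=\mu_2$, either of the first two cases of (10) may be used. Step 3 makes sense only if (4) is consistent. Thus, here as in [7], a run of Algorithm 1 is one in which every sub-problem encountered has a solution. Theorem 2 treats a variant that is always defined.

A solution of (4) has $\ell_k=0$ and $V_k=\|h_k\|^2$. If $h_k=0$ in Step 3, then $q_k=Q_k(d_k)<0$, since small positive multiples of $-P_kg_k\ne0$ are feasible. So Step 3 never divides by zero. Every change of the penalty parameter raises it by at least $\eta$, and

$$Pred_k\ge\max\{-q_k,\ \sigma_kV_k/2\}>0. \tag{11}$$

In particular $d_k\ne0$, so the additional stopping test $d_k=0$ of [7] is never met.

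## 3. Convergence Analysis

The hypotheses of [7] are in force throughout this section.

**Assumptions**

(H1) All points $x_k$ and $x_k+d_k$ lie in a convex set $\Omega\subset R^n$.

(H2) The functions $f$ and $h$ are twice continuously differentiable on $\Omega$.

(H3) The rank of $A$ is $m$ throughout $\Omega$.

(H4) The functions $f$ and $h$, their first and second derivatives, and $(A^TA)^{-1}$ are bounded on $\Omega$.

(H5) For some $b_1>0$ and all $k$, $\|B_k\|\le b_1$.

It follows that $\lambda$ is bounded on $\Omega$. We write $\delta_k=\min\{\Delta_k,1\}$. All constants, including those implied by $O(\cdot)$, are independent of the iteration. The aim is to exclude an infinite run in which, for some $\omega>0$,

$$\chi_k\ge\omega\quad\text{for all }k. \tag{12}$$

**Lemma 1.** The steps of Algorithm 1 satisfy

$$\|h_k\|=O(\Delta_k),\qquad \|h(x_k+d_k)\|=O(\Delta_k^2),\qquad Pred_k-Ared_k\le O(\Delta_k^2+\sigma_k\Delta_k^4).$$

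**Proof.** By (8) and (9),

$$\Phi_k-Pred_k=f_k+Q_k(d_k)+(\lambda_k^+)^T\ell_k+\sigma_k\|\ell_k\|^2.$$

Taylor's formula gives $f(x_k+d_k)=f_k+Q_k(d_k)+O(\Delta_k^2)$ and $h(x_k+d_k)=\ell_k+O(\Delta_k^2)$. Since $\bar R_k\ge\Phi_k$,

$$Pred_k-Ared_k\le O(\Delta_k^2)+\sigma_k\big(\|h(x_k+d_k)\|^2-\|\ell_k\|^2\big). \tag{13}$$

All three claims now follow from $\ell_k=h_k+A_k^Td_k=0$. ∎

**Lemma 2.** If (12) holds, there are constants $c,C>0$ such that

$$q_k\le C\|h_k\|-c\,\delta_k. \tag{14}$$

Moreover, $\sigma_k=O(1/\min_{j\le k}\delta_j)$.

**Proof.** The shortest solution of $h_k+A_k^Td=0$ is $v_k=-A_k(A_k^TA_k)^{-1}h_k$. Thus $\|v_k\|\le\Delta_k$ and $\|v_k\|=O(\|h_k\|)$. Put

$$r=\min\{1,\omega/b_1\},\qquad s=\max\{r\delta_k-\|v_k\|,0\},\qquad u=-P_kg_k/\|P_kg_k\|,$$

with $u=0$ if $P_kg_k=0$. Then $v_k+su$ is feasible for (4). As $s\le1$ and $g_k,h_k,B_k$ are bounded,

$$Q_k(d_k)\le Q_k(v_k+su)\le-s\|P_kg_k\|+\tfrac12b_1s^2+O(\|h_k\|)\le-\tfrac12\omega s+O(\|h_k\|).$$

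The last step uses $\|P_kg_k\|\ge\omega-\|h_k\|$ and $b_1s\le\omega$. Since $s\ge r\delta_k-\|v_k\|$ and $q_k=Q_k(d_k)-\lambda_k^Th_k$, we obtain (14) with $c=\omega r/2$.

If the penalty parameter is raised at iteration $j$, then $q_j>0$, so $\|h_j\|>c\delta_j/C$. The second claim follows, because the new value is

$$\sigma_j=\eta+\frac{2q_j}{\|h_j\|^2}\le\eta+\frac{2C}{\|h_j\|}\le\eta+\frac{2C^2}{c\,\delta_j}.\qquad∎$$

**Lemma 3.** If (12) holds, then $\inf_k\Delta_k>0$.

**Proof.** By Lemma 1 and $\Delta_i\ge\gamma_1\Delta_{i-1}$, there is a constant $K>0$ such that

$$\|h_i\|\le K\Delta_i^2 \tag{15}$$

holds for $i=0$ and whenever step $i-1$ was accepted.

Suppose that $\inf_k\Delta_k=0$. Then we can choose $k$ so that $t=\Delta_{k+1}<1$ is as small as we like and is smaller than all earlier radii. We have $\Delta_k\le t/\gamma_1$, and Lemmas 1 and 2 give $\|h_k\|=O(t)$ and $\sigma_k=O(1/t)$.

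Let $i\le k$ be the last index satisfying (15). If $i<k$, then steps $i,\dots,k-1$ were rejected, and

$$K\gamma_1^2\Delta_i^2\le K\Delta_{i+1}^2<\|h_{i+1}\|=\|h_k\|=O(t).$$

So, whether $i<k$ or $i=k$, we have $\Delta_i^2=O(t)$ and $\Delta_{i+1}<\Delta_i$.

Hence $\sigma_i\Delta_i^2\le\sigma_k\Delta_i^2=O(1)$, and Lemma 1 gives $Pred_i-Ared_i\le O(\Delta_i^2)$. For small $t$, (11), (14) and (15) give

$$Pred_i\ge c\Delta_i-CK\Delta_i^2\ge c\Delta_i/2.$$

Therefore $\rho_i\ge1-O(\sqrt t)>\mu_2$ for small $t$. By (10), this contradicts $\Delta_{i+1}<\Delta_i$. ∎

**Lemma 4.** No infinite run has $\sup_k\sigma_k<\infty$, $\inf_k\Delta_k>0$ and $\inf_kPred_k>0$ together.

**Proof.** In such a run, $\sigma_k$ is eventually constant and $L=\limsup\Phi_k$ is finite. By (7), $\limsup\bar R_k\le L$. Infinitely many steps are accepted, since otherwise $\Delta_k\to0$. For large $j$, let $k$ be the last accepted iteration before $j$. Then $k\to\infty$ with $j$, and

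$$\Phi_j=\Phi(x_k+d_k,\sigma_k)\le\bar R_k-\mu_1Pred_k.$$

Taking upper limits gives $L\le L-\mu_1\inf_kPred_k$, which is impossible. ∎

**Theorem 1** (Theorem 3 of [7]). Under (H1)–(H5), every infinite run of Algorithm 1 satisfies

$$\liminf_{k\to\infty}\big(\|h_k\|+\|P_kg_k\|\big)=0. \tag{16}$$

In particular, no run is infinite if $\varepsilon>0$. The same holds with any function $\lambda$ bounded on $\Omega$ in place of (6).

**Proof.** In an infinite run every $\chi_k$ is positive, so (12) holds if (16) fails. Then $\inf\delta_k>0$ by Lemma 3, and $\sigma_k$ is bounded by Lemma 2. By (11) and (14),

$$Pred_k\ge\max\{c\delta_k-C\|h_k\|,\ \sigma_0\|h_k\|^2/2\}.$$

The first term is bounded away from zero when $\|h_k\|\le c\delta_k/(2C)$, and the second is otherwise. This contradicts Lemma 4. No property of $\lambda$ other than boundedness has been used. ∎

This completes the proof of the main theorem. The two remaining results are complements to it.

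Sub-problem (4) is inconsistent when $\Delta_k<\|v_k\|$, and the usual remedy is a composite step. Let $\hat d_k=(I-P_k)d_k$ and $p_k=\|P_k(g_k+B_k\hat d_k)\|$. For a fixed $\kappa>0$, require

$$\begin{gathered}\|d_k\|\le\Delta_k,\qquad V_k\ge\kappa\|h_k\|\min\{\|h_k\|,\Delta_k\},\\ Q_k(\hat d_k)-Q_k(d_k)\ge\kappa p_k\min\{p_k,\Delta_k\}.\end{gathered} \tag{17}$$

For a suitable $\kappa$, such steps always exist. Following [11,12], fix $\zeta\in(0,1)$ and replace $h_k$ in (4) by $\theta_kh_k$, where $\theta_k=\min\{1,\zeta\Delta_k/\|v_k\|\}$ and $\theta_k=1$ if $v_k=0$. Then $\hat d_k=\theta_kv_k$ and $V_k\ge\theta_k\|h_k\|^2$. Moving from $\hat d_k$ along $-P_k(g_k+B_k\hat d_k)$ shows that

$$Q_k(\hat d_k)-Q_k(d_k)\ge\tfrac12p_k\min\{p_k/b_1,\sqrt{1-\zeta^2}\,\Delta_k\}.$$

The next proof bounds the penalty parameter in the manner of [1] and then applies Lemma 4.

**Theorem 2.** In Algorithm 1, use any steps satisfying (17), and replace (6) by $\lambda=-(A^TA)^{-1}A^Tg$. Under (H1)–(H5), every infinite run satisfies (16).

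**Proof.** If $h_k\neq0$, then $V_k>0$. If $h_k=0$, then (17) gives $\ell_k=0$, $\hat d_k=0$ and $q_k<0$. So Step 3 is well defined and (11) holds. Inequality (13) and Lemma 4 also remain valid, as their proofs do not use the equality constraint of (4).

Since $\|\ell_k\|\le\|h_k\|$, we have $\|A_k^Td_k\|\le2\|h_k\|$ and $\|\hat d_k\|=O(\|h_k\|)$. Together with $\|\hat d_k\|\le\Delta_k$, this gives $\|\hat d_k\|^2=O(\|h_k\|\delta_k)$. By (H1)–(H4), $\lambda$ is bounded and Lipschitz on $\Omega$, so $\|\lambda_k^+-\lambda_k\|=O(\delta_k)$. As $g_k+A_k\lambda_k=P_kg_k$,

$$\begin{aligned}q_k&=Q_k(d_k)-Q_k(\hat d_k)+\tfrac12\hat d_k^TB_k\hat d_k+(\lambda_k^+-\lambda_k)^T\ell_k\\&\le-\kappa p_k\min\{p_k,\Delta_k\}+O(\|h_k\|\delta_k).\end{aligned}$$

Suppose that (12) holds. Then $p_k\ge\omega-O(\|h_k\|)$, so there are constants $a,c_1,C_1>0$ such that

* if $\|h_k\|\le a$, then $q_k\le-c_1\delta_k$;
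* if $\|h_k\|>a$, then $V_k\ge c_1\delta_k$ and $q_k\le C_1\delta_k$.

The penalty parameter can be raised only in the second case, and then to at most $\eta+2C_1/c_1$. In both cases, (11) gives $Pred_k\ge c_1\min\{1,\sigma_0/2\}\delta_k$.

The vectors $h(x_k+d_k)$ and $\ell_k$ are bounded and differ by $O(\Delta_k^2)$, so (13) gives $Pred_k-Ared_k\le O(\Delta_k^2)$. Hence $\rho_k>\mu_2$ whenever $\Delta_k$ is below some constant $\tau>0$. It follows that $\Delta_k\ge\min\{\Delta_0,\gamma_1\tau\}$ for all $k$, which contradicts Lemma 4. ∎

**Remark.** Theorem 2 is false with the sign in (6). Take $x=(y,z)$, $f=8y-3z$, $h=z$ and $B_k=\mathrm{diag}(0,-6)$. Choose $\sigma_{-1}=1$, $m(k)=0$, $\zeta=4/5$, $\mu_1=\gamma_1=1/4$, $\gamma_2=1/2$ and $\mu_2=3/4$. At $x_k=2^{-k}(6,8)$ with $\Delta_k=5\cdot2^{-k}$, the relaxed sub-problem gives $d_k=-x_k/2$ and

$$V_k=-q_k=Ared_k=48\cdot4^{-k}.$$

Thus $\sigma_k=1$ and $\rho_k=1/2$, so the step is accepted and the radius may be halved. Along this run $\|P_kg_k\|=8$ for all $k$.

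Finally we recover the auxiliary Theorem 1 of [7], under the restriction $\eta_{\max}<1$ made in Step 1 there. Dividing the merit function by the penalty parameter is a known device (see [13]), and similar estimates for weighted reference values occur in [14].

**Theorem 3.** In the setting of Theorem 1 or Theorem 2, suppose that $\eta_k\le\eta_{\max}<1$ for all $k$. Then $h_k\to0$ in every infinite run.

**Proof.** Choose $M$ with $f+\lambda^Th+M\ge0$ on $\Omega$. Then $(\Phi(x,\sigma)+M)/\sigma$ is nonnegative and nonincreasing in $\sigma$. Let

$$\psi_k=(\Phi_k+M)/\sigma_k,\qquad \Psi_k=\max_{0\le j\le\min\{k,N\}}\psi_{k-j}.$$

Put $w_k=\mu_1V_k/2$ for accepted steps and $w_k=0$ for rejected ones. Since $\sigma_k$ is nondecreasing, Step 4 and (11) give

$$\psi_{k+1}\le\eta_{\max}\Psi_k+(1-\eta_{\max})\psi_k-w_k.$$

So $\Psi_k$ is nonincreasing, and induction on $j\ge0$ gives $\psi_{k+1+j}\le\Psi_k-(1-\eta_{\max})^jw_k$. Hence $(1-\eta_{\max})^Nw_k\le\Psi_k-\Psi_{k+N+1}$, and $\sum w_k<\infty$.

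As $h$ is Lipschitz on $\Omega$, an accepted step satisfies

$$\|h_k\|^2-\|h_{k+1}\|^2\le2\|h_k\|\big(\|h_k\|-\|h_{k+1}\|\big)\le O\big(\|h_k\|\min\{\|h_k\|,\Delta_k\}\big)=O(w_k).$$

The bounded sequence $\|h_k\|^2$ therefore has summable decreases, so it converges. By (16), its limit is zero. ∎

## 4. Conclusions

Under its original assumptions, the convergence theorem of [7] follows from a Taylor estimate, one comparison point in the sub-problem, a lower bound on the radius and an upper limit in the acceptance test. For steps that solve (4), any bounded multiplier will do. For composite steps satisfying (17), the theorem holds with the usual least-squares multiplier and can fail with the opposite sign.

## References

[1] M.J.D. Powell, Y. Yuan. A trust region algorithm for equality constrained optimization, Math. Program. 49(1990)189-211.

[2] M. El-Alem. A global convergence theory for the Celis-Dennis-Tapia trust-region algorithm for constrained optimization, SIAM J. Numer. Anal. 28(1991)266-290.

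[3] J.E. Dennis, M. El-Alem, M.C. Maciel. A global convergence theory for general trust-region-based algorithms for equality constrained optimization, SIAM J. Optim. 7(1997)177-207.

[4] L. Grippo, F. Lampariello, S. Lucidi. A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23(1986)707-716.

[5] X.J. Tong, S.Z. Zhou. Global convergence of nonmonotone trust region algorithm for nonlinear optimization, Appl. Math. J. Chinese Univ. 15(2000)201-210.

[6] Z.S. Yu, C.X. He, Y. Tian. Global and local convergence of a nonmonotone trust region algorithm for equality constrained optimization, Appl. Math. Model. 34(2010)1194-1202.

[7] X. Wu, Q. Zhou. A new non-monotone trust region technique for equality constrained optimization.

[8] M. Ahookhosh, K. Amini. An efficient nonmonotone trust-region method for unconstrained optimization, Numer. Algorithms 59(2012)523-540.

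[9] G.N. Grapiglia, E.W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072 (2019).

[10] A. Ding, T.H. Tran, L.N. Vicente. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567 (2026).

[11] A. Vardi. A trust region algorithm for equality constrained minimization: convergence properties and implementation, SIAM J. Numer. Anal. 22(1985)575-591.

[12] R.H. Byrd, R.B. Schnabel, G.A. Shultz. A trust region algorithm for nonlinearly constrained optimization, SIAM J. Numer. Anal. 24(1987)1152-1170.

[13] R.H. Byrd, J.C. Gilbert, J. Nocedal. A trust region method based on interior point techniques for nonlinear programming, Math. Program. 89(2000)149-185.

[14] M. Ulbrich, S. Ulbrich. Non-monotone trust region methods for nonlinear equality constrained optimization without a penalty function, Math. Program. 95(2003)103-135.
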